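\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title[Adaptive consensus with a sharp data threshold]{Adaptive consensus on directed graphs with a sharp data threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how much recorded data the concurrent learning controller of Choi and Jang needs on a directed graph with a spanning tree. The agents are linear and stabilizable, with bounded matched regressors. The data are measured by a richness $\rho$, which for constant regressors is the number of samples. With coupling gain $\alpha$ and longest directed cycle of length $\ell$, the threshold is $\rho_*=(\csc(\pi/\ell)-1)/(2\alpha)$ for every agent model. Above it, consensus and parameter estimation are exponential for all edge weights whose algebraic connectivity exceeds an explicit bound, which is zero for single integrators. Below it, the agents can diverge for suitable weights of arbitrarily large connectivity. Under the usual lower bound on $\alpha$, the rank condition on the data suffices by itself exactly when every strongly connected component is detail balanced. Finally, we consider a uniform quantizer of level $\sigma$ on a connected undirected graph, under the same bound on $\alpha$. For regressors of norm at most one and data matrices at least $\rho I$ with $\rho\le1$, the limiting error is $O(\sigma/\rho)$, and two integrators attain this order.
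\end{abstract}

\maketitle

\section{Introduction}

Vehicles, robots and sensors are often required to agree on a common state using only what they receive from their neighbors. Their dynamics are seldom known exactly, and many of their links carry information in one direction only.

We consider linear agents with a matched parametric uncertainty. For undirected graphs, Mei, Ren and Song \cite{MRS} obtained asymptotic consensus with a gradient update driven by the local disagreement. For directed graphs they changed the controller by introducing an auxiliary state. Choi and Jang \cite{ChJ} kept the undirected controller and added the concurrent learning term of Chowdhary and Johnson \cite{CJ}. They showed that recorded data of full rank make the convergence exponential. In their result the amount of data affects the rate, but not whether the system converges.

Our goal is to decide whether recorded data can replace the symmetry of the graph, and how much of it is then required. We say that the data have richness $\rho$ if the data matrix of each agent is positive definite and dominates $\rho\,\Phi_i^T\Phi_i$, where $\Phi_i$ is its bounded regressor. On a graph with a spanning tree, the answer is the number
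\begin{equation}\label{eq-star}
\rho_*=\frac1{2\alpha}\Big(\frac1{\sin(\pi/\ell)}-1\Big),
\end{equation}
where $\alpha$ is the coupling gain and $\ell$ is the length of the longest directed cycle. If $\rho>\rho_*$, the unmodified controller converges exponentially as soon as the algebraic connectivity exceeds an explicit bound. If $\rho<\rho_*$, no such bound exists (Theorem \ref{thm-1}). The threshold is asymptotic to $\ell/(2\pi\alpha)$. It does not depend on the agent model, on the size of the regressors, or on any other feature of the graph. Under the usual lower bound on $\alpha$, we also find all weighted graphs on which the rank condition of \cite{ChJ} is enough, and all those on which no data are needed (Theorem \ref{thm-3}).

Several works have dealt with adaptation over directed graphs. Das and Lewis \cite{DL} and Zhang and Lewis \cite{ZL} dominated the terms caused by asymmetry with a leakage term. They obtained sufficient gain conditions for leader following with a residual error. Imran et al.\ \cite{ICZF} explained why the standard Lyapunov design does not give a distributed update on directed graphs, and proposed a different scheme. Our lower bounds concern the gradient update and do not apply to such redesigned controllers. For time-invariant networks, Yu et al.\ \cite{YCC} and Tegling et al.\ \cite{TBS} showed that complex Laplacian eigenvalues can destabilize second-order consensus. Wang et al.\ \cite{WCQ} used the phase of a diagonally scaled Laplacian to synchronize heterogeneous time-invariant agents. Here the regressors may vary with time and state, and divergence can occur even when the Laplacian spectrum is real. To our knowledge, neither the threshold \eqref{eq-star} nor the classification of the graphs was known.

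Some ingredients of the proofs are classical. The angle $\pi/\ell$ comes from the eigenvalue bound of Kellogg and Stephens \cite{KS} and its numerical range version due to Johnson \cite{J}. Our Lyapunov function is built from the bounded real lemma, as in the circle criterion. The idea of destabilizing an adaptive loop at a frequency where positive realness fails is due to Rohrs et al.\ \cite{RVAS} and Riedle and Kokotovi\'c \cite{RK}; see \cite{KK} for converse passivity theorems.

We also determine how the data affect the accuracy under quantized communication. On an undirected graph, with regressors of norm at most one and data matrices at least $\rho I$, the final estimate in \cite{ChJ} would give an error of order $\sigma/\sqrt\rho$ for small $\rho$. We show that the correct worst-case order is $\sigma/\rho$, and that without data the error can be unbounded (Theorem \ref{thm-4}). Drift and bursting are well known for adaptive systems with external disturbances \cite{E,An}. In our example the only perturbation is the rounding of the agents' own states.

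Section 2 introduces the problem and states the results for exact communication, which are proved in Section 3. Section 4 treats quantized communication. Section 5 works out explicit examples, and Section 6 concludes.

\section{Preliminaries}

This section fixes the notation for directed graphs, describes the controller, and states the main theorems. We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and $\ii$ for the imaginary unit.

\subsection{Graph theory}

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph without loops on $\mathcal V=\{1,\dots,n\}$, $n\ge2$. An edge $(i,j)$ means that agent $i$ receives the state of agent $j$. It carries a weight $a_{ij}>0$, and $a_{ij}=0$ for $(i,j)\notin\mathcal E$. The Laplacian is given by $(\cL y)_i=\sum_ja_{ij}(y_i-y_j)$. We let $\ell$ be the largest length of a simple directed cycle, with $\ell=2$ if there is no cycle.

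The graph is \emph{rooted}, or has a spanning tree, if some vertex can be reached from every vertex. A \emph{component} always means a strongly connected component. In a rooted graph exactly one component, the \emph{root}, has no outgoing edge. We order the components, with the root first, so that every edge leaving a component ends in an earlier one. A component $\cC$ is \emph{detail balanced} if there are $\pi_i>0$ with $\pi_ia_{ij}=\pi_ja_{ji}$ for all $i,j\in\cC$. For weights in $\{0,1\}$ this says that all edges inside $\cC$ are bidirectional.

Let $L_\cC$ be the principal submatrix of $\cL$ on a component $\cC$. By the Perron--Frobenius theorem, it has a real eigenvalue $\mu$ with positive right and left eigenvectors $h$ and $\xi$. For the root we have $\mu=0$, and we take $h=\mathbf 1$ and $\sum_i\xi_i=1$. For the other components $\mu>0$. On each component we use the inner product
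\begin{equation}\label{eq-ip}
\langle y,y'\rangle=\sum_{i\in\cC}\frac{\xi_i}{h_i}\,y_i^*y_i',\qquad \|y\|^2=\langle y,y\rangle,
\end{equation}
also when the entries $y_i$ are vectors. Let $H_\cC=\{y\in\R^\cC:\langle\mathbf 1,y\rangle=0\}$ for the root, and $H_\cC=\R^\cC$ otherwise. The space $H_\cC$ is invariant under $L_\cC$. The eigenvalues of all these restrictions together are the nonzero eigenvalues of $\cL$.

\begin{defn}
The numerical range and the general algebraic connectivity of a rooted graph are
\[
W(\cL)=\bigcup_\cC\big\{\langle y,L_\cC y\rangle: y\in H_\cC+\ii H_\cC,\ \|y\|=1\big\},\qquad a(\cL)=\min_{\lambda\in W(\cL)}\re\lambda .
\]
\end{defn}

The set $W(\cL)$ is compact and contains the nonzero eigenvalues of $\cL$. For a strongly connected graph, $a(\cL)$ is the connectivity of \cite{YCCK}, and for an undirected graph it is $\lambda_2(\cL)$.

\subsection{Problem statement}

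The agents obey
\begin{equation}\label{eq-agent}
\dot x_i=Ax_i+B\big(u_i+\Phi_i(t,x_i)\theta_i\big),\qquad i=1,\dots,n,
\end{equation}
with $x_i\in\R^p$, $u_i\in\R^q$ and unknown constant $\theta_i\in\R^m$. The regressors $\Phi_i:\R\times\R^p\to\R^{q\times m}$ are bounded and continuous. The following assumption is in force throughout.

\begin{ass}
The graph is rooted, $(A,B)$ is stabilizable, and $B\ne0$.
\end{ass}

Let $P\succ0$ solve $A^TP+PA-PBB^TP+I_p=0$, and fix $\alpha>0$. From samples taken at times $t_{i,k}\le0$, agent $i$ forms the data matrix
\[
G_i=\sum_{k=1}^r\Phi_i(t_{i,k},x_{i,k})^T\Phi_i(t_{i,k},x_{i,k}).
\]
With $\tilde\theta_i=\hat\theta_i-\theta_i$, the controller of \cite{ChJ} is
\begin{equation}\label{eq-ctrl}
z_i=B^TP\sum_{j=1}^na_{ij}(x_i-x_j),\qquad u_i=-\alpha z_i-\Phi_i\hat\theta_i,\qquad \dot{\hat\theta}_i=\Phi_i^Tz_i-G_i\tilde\theta_i .
\end{equation}
As in \cite{CJ,ChJ}, the term $G_i\tilde\theta_i$ is assumed to be available from recorded values of $\Phi_i\theta_i$. The case $G_i=0$ is the controller of \cite{MRS} for undirected graphs. For $t\ge0$ the closed loop is
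\begin{equation}\label{eq-loop}
\dot x_i=Ax_i-B(\alpha z_i+w_i),\qquad \dot{\tilde\theta}_i=\Phi_i^Tz_i-G_i\tilde\theta_i,\qquad w_i=\Phi_i\tilde\theta_i .
\end{equation}
Its right-hand side grows at most linearly, so solutions exist for all $t\ge0$. We use the rank condition of \cite{ChJ} and a quantitative form of it.

\medskip
\noindent\textbf{Condition 1.} Every $G_i$ is positive definite.

\smallskip
\noindent\textbf{Condition 2} (richness $\rho>0$). Condition 1 holds, and $G_i\succeq\rho\,\Phi_i(t,x)^T\Phi_i(t,x)$ for all $i$, $t\ge0$ and $x\in\R^p$.
\medskip

Since the regressors are bounded, Condition 1 implies Condition 2 for some $\rho$. For constant regressors of full column rank, the best $\rho$ is the number $r$ of samples. A gain placed in front of $G_i$ multiplies $\rho$ by that gain, so our results also tell how such a gain must be chosen.

We measure the errors by
\[
\delta(t)=\max_{i,j}|x_i(t)-x_j(t)|,\qquad E(t)=\delta(t)+\max_i|\tilde\theta_i(t)|.
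\]

\begin{defn}
The network is \emph{$\rho$-stable} if, for every $m$ and all regressors and data satisfying Condition 2, there are $C,\gamma>0$ such that every solution of \eqref{eq-loop} satisfies $E(t)\le Ce^{-\gamma t}E(0)$. A solution \emph{diverges exponentially} if $\limsup_{t\to\infty}t^{-1}\log\delta(t)>0$.
\end{defn}

The agent model enters our conditions only through the number
\[
\tau=\tfrac12\max\{0,\,1-|PB|^{-2}\}\in[0,\tfrac12).
\]
It vanishes when $A=0$. Our first theorem identifies the threshold.

\begin{thm}\label{thm-1}
Fix $(A,B)$, $\alpha$ and the edge set $\mathcal E$, and let $\rho_*$ be given by \eqref{eq-star}.
\begin{enumerate}[(a)]
\item If $\rho>\rho_*$, the network is $\rho$-stable for all positive weights on $\mathcal E$ such that
\begin{equation}\label{eq-gain}
\alpha\,(1-\rho_*/\rho)\,a(\cL)>\tau .
\end{equation}
If $\tau=0$, this covers all positive weights.
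\item If $0<\rho<\rho_*$, there are positive weights on $\mathcal E$, with Laplacian $\cL_0$, such that the following holds for every sufficiently large $N$. For $\cL=N\cL_0$ there are regressors with $m=1$, constant and nonzero on $t\ge0$, for which \eqref{eq-loop} with $G_i=\rho\,\Phi_i^T\Phi_i$ has an exponentially diverging solution.
\end{enumerate}
\end{thm}

Note that $a(N\cL_0)=Na(\cL_0)\to\infty$, so strong links cannot make up for missing data. For given weights there is a finer criterion, expressed through the concave function
\[
F_\rho(\lambda)=\alpha\re\lambda-\frac{|\lambda|-\re\lambda}{2\rho}.
\]

\begin{thm}\label{thm-2}
The network is $\rho$-stable if
\begin{equation}\label{eq-crit}
F_\rho(\lambda)>\tau\qquad\text{for all }\lambda\in W(\cL).
\end{equation}
Conversely, let $p=q=1$ and $A\ge0$. Then $\rho$-stability implies $F_\rho(\lambda)>\tau$ for every nonzero eigenvalue $\lambda$ of $\cL$. For these agents, \eqref{eq-crit} is necessary and sufficient if the graph is strongly connected and $\cL$ is normal.
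\end{thm}

On an undirected graph, \eqref{eq-crit} reads $\alpha\lambda_2>\tau$, which follows from the condition $2\alpha\lambda_2\ge1$ used in \cite{ChJ}. The next theorem shows how far the undirected results of \cite{ChJ} and \cite{MRS} extend without any requirement on $\rho$.

\begin{thm}\label{thm-3}
Assume that $\alpha\re\lambda>\tau$ for all nonzero eigenvalues $\lambda$ of $\cL$.
\begin{enumerate}[(a)]
\item The network is $\rho$-stable for every $\rho>0$ if and only if every component is detail balanced.
\item With $G_i=0$, we have $\delta(t)\to0$ for all regressors and all solutions if and only if the graph is strongly connected and detail balanced.
\end{enumerate}
Moreover, let some component fail to be detail balanced, and let $\alpha>0$ be arbitrary. Then an exponentially diverging solution exists for some nonzero smooth periodic regressors $\Phi_i(t)\in\R^{q\times1}$ of arbitrarily small amplitude. This can be arranged with $G_i=0$, and also with $G_i>0$ given by one sample of $\Phi_i$.
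\end{thm}

The regressors in the last statement are persistently exciting, so the failure is not due to a lack of excitation.

\subsection{Quantized communication}

For $\sigma>0$, let $q_u(x)=\sigma\lfloor x/\sigma+1/2\rfloor$, applied to each coordinate. The quantized controller of \cite{ChJ} is \eqref{eq-ctrl} with $z_i$ replaced by
\begin{equation}\label{eq-zq}
z_i^\sigma=B^TP\sum_{j=1}^na_{ij}\big(q_u(x_i)-q_u(x_j)\big)
\end{equation}
in both the input and the update rule. Its error is studied in Section 4.

\section{Main Result}

We first prove convergence. We then construct diverging solutions, with constant regressors for Theorems \ref{thm-1} and \ref{thm-2} and with periodic ones for Theorem \ref{thm-3}.

\subsection{Convergence}

The first lemma is a weighted form of the bounds in \cite{KS,J}. We include its short proof.

\begin{lem}\label{lem-sector}
We have $a(\cL)>0$, and $\re\lambda\ge|\lambda|\sin(\pi/\ell)$ for all $\lambda\in W(\cL)$.
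\end{lem}

\begin{proof}
On a component $\cC$, put $y_i=h_i\chi_i$ and $f_{ij}=\xi_ia_{ij}h_j$. From $L_\cC h=\mu h$ we get
\begin{equation}\label{eq-form}
\langle y,L_\cC y\rangle=\mu\|y\|^2+\sum_{i,j\in\cC}f_{ij}\bar\chi_i(\chi_i-\chi_j).
\end{equation}
Both $\sum_jf_{ij}$ and $\sum_jf_{ji}$ equal $\xi_ih_i(\cL_{ii}-\mu)$. Thus $f$ is a circulation, and hence a nonnegative combination of simple directed cycles. On a cycle of length $k\le\ell$, the discrete Fourier transform writes $\sum_j\bar\chi_j(\chi_j-\chi_{j+1})$ as a nonnegative combination of the numbers $1-e^{2\pi\ii l/k}$, $1\le l<k$. Their arguments are $\pi l/k-\pi/2$. So \eqref{eq-form} lies in the convex cone $\re\lambda\ge|\lambda|\sin(\pi/\ell)$.

The real part of \eqref{eq-form} is $\mu\|y\|^2+\frac12\sum f_{ij}|\chi_i-\chi_j|^2$. For $y\ne0$ it vanishes only if $\cC$ is the root and $y$ is constant, which the definition of $H_\cC$ excludes.
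\end{proof}

The Lyapunov function for undirected graphs contains the Laplacian itself. The next lemma provides a symmetric substitute. It is used only in the analysis, and the agents need not know it.

\begin{lem}\label{lem-Q}
Suppose that $F_{\rho'}>\tau'$ on $W(\cL)$, where $\rho',\tau'>0$. For each component, with $L=L_\cC$, there is a self-adjoint $Q\succ0$ on $H_\cC$ such that
\begin{equation}\label{eq-Q}
\|(L-Q)y\|^2\le4\rho'\,\langle Qy,(\alpha L-\tau')y\rangle\qquad\text{for all }y\in H_\cC .
\end{equation}
\end{lem}

\begin{proof}
We may assume $H_\cC\neq\{0\}$. Put $k=1+2\alpha\rho'$ and $S=kL-2\rho'\tau'I$. The hypothesis says that $k\re\lambda-2\rho'\tau'>|\lambda|$ on $W(\cL)$. For a complex unit vector $y$, write $Ly=\lambda y+y'$ with $y'\perp y$, so that $\lambda\in W(\cL)$. For $\re s\ge0$ we have
\[
\|(s+S)y\|^2-\|Ly\|^2=|s+k\lambda-2\rho'\tau'|^2-|\lambda|^2+(k^2-1)\|y'\|^2>0 .
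\]
Hence $-S$ is Hurwitz. Since $L(s+S)^{-1}$ vanishes at infinity, we also get $\sup_{\omega\in\R}\|L(\ii\omega+S)^{-1}\|<1$. The strict bounded real lemma \cite{PAJ} states that these two properties are equivalent to the existence of a self-adjoint $Q\succ0$ with
\[
-S^*Q-QS+Q^2+L^*L\prec0 .
\]
Thus $\|Qy\|^2+\|Ly\|^2\le2\langle Qy,Sy\rangle$. Subtracting $2\langle Qy,Ly\rangle$ gives \eqref{eq-Q}.
\end{proof}

In view of Section 4, we allow a perturbation of $z_i$.

\begin{prop}\label{prop-iss}
Assume \eqref{eq-crit} and Condition 2. Replace $z_i$ by $z_i+\nu_i(t)$ in \eqref{eq-loop}, where $|\nu_i(t)|\le\bar\nu$. There are $C,\gamma>0$, independent of the $\nu_i$, such that every solution satisfies $E(t)\le C(e^{-\gamma t}E(0)+\bar\nu)$.
\end{prop}

\begin{proof}
With sums over the root, put $\bar x=\sum\xi_ix_i$ and $\bar u=\sum\xi_i(w_i+\alpha\nu_i)$. Since $\sum\xi_iz_i=0$, we have $\dot{\bar x}=A\bar x-B\bar u$. Let $e_i=x_i-\bar x$ and $y_i=B^TPe_i$.

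Fix a component $\cC$. Write $L=L_\cC$, and let $e,y,w,\tilde\theta$ collect the entries indexed by $\cC$, with $G=\operatorname{diag}(G_i)_{i\in\cC}$. Operators on $H_\cC$ act on each coordinate separately. Then $e\in H_\cC\otimes\R^p$, and for $i\in\cC$,
\[
\dot e_i=Ae_i-B\big(\alpha(Ly)_i+w_i+\alpha\nu_i'-\bar u\big),\qquad \dot{\tilde\theta}_i=\Phi_i^T\big((Ly)_i+\nu_i'\big)-G_i\tilde\theta_i,
\]
where $\nu_i'=\nu_i-\sum_{j\notin\cC}a_{ij}y_j$.

For any $\tau'>\tau$, the Riccati equation gives
\[
A^TP+PA-2\tau'PBB^TP=(1-2\tau')PBB^TP-I_p\preceq-\varepsilon P
\]
for some $\varepsilon>0$. For any self-adjoint $Q\succ0$ on $H_\cC$, consider the Lyapunov function
\[
V_\cC=\langle e,(Q\otimes P)e\rangle+\|\tilde\theta\|^2 .
\]
Differentiation gives
\begin{equation}\label{eq-Vdot}
\begin{split}
\dot V_\cC\le{}&-\varepsilon\langle e,(Q\otimes P)e\rangle-2\langle\tilde\theta,G\tilde\theta\rangle+R_\cC\\
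&-2\langle Qy,(\alpha L-\tau')y\rangle+2\langle(L-Q)y,w\rangle,
\end{split}
\end{equation}
where
\[
R_\cC=2\langle w-\alpha Qy,\nu'\rangle+2\langle Qy,\mathbf 1\otimes\bar u\rangle .
\]
For the root, $\nu'=\nu$ and $\langle Qy,\mathbf 1\otimes\bar u\rangle=0$. Up to this point neither \eqref{eq-crit} nor Condition 2 has been used.

By compactness, choose $\tau'>\tau$ and $0<\rho'<\rho$ with $F_{\rho'}>\tau'$ on $W(\cL)$, and take $Q$ from Lemma \ref{lem-Q}. The second line of \eqref{eq-Vdot} is then at most
\[
-\frac1{2\rho'}\|(L-Q)y\|^2+2\langle(L-Q)y,w\rangle\le2\rho'\|w\|^2\le\frac{2\rho'}{\rho}\langle\tilde\theta,G\tilde\theta\rangle,
\]
where the last step is Condition 2. As $G\succ0$, we obtain $\dot V_\cC\le-4\gamma V_\cC+R_\cC$ for all components, with some $\gamma>0$. Furthermore,
\[
|R_\cC|\le C\,V_\cC^{1/2}\Big(\bar\nu+\sum_{\cC'<\cC}V_{\cC'}^{1/2}\Big),
\]
where the sum is over the earlier components. Young's inequality yields
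\[
\dot V_\cC\le-3\gamma V_\cC+C\bar\nu^2+C\sum_{\cC'<\cC}V_{\cC'} .
\]
Give the $k$-th component the weight $\varepsilon_1^k$. For small $\varepsilon_1>0$, the weighted sum $V$ of the $V_\cC$ satisfies $\dot V\le-2\gamma V+C\bar\nu^2$. Since $V$ is bounded above and below by constant multiples of $E^2$, the claim follows.
\end{proof}

\subsection{Sharpness of the threshold}

In all counterexamples, $m=1$ and the regressors depend only on $t$. If $\Phi_i$ is specified only on $t\ge0$, any value $G_i>0$ is produced by one sample at $t=-1$ of a suitable continuous extension. We fix a unit eigenvector $v\in\R^q$ of $B^TPB$ with eigenvalue $b>0$.

\begin{lem}\label{lem-mode}
Let $\re\lambda>0>\im\lambda$ and $F_\rho(\lambda)\le c$. There is $g>0$ such that, with $\phi=\sqrt{g/\rho}$, the matrix
\[
M_c=\begin{pmatrix}c-\alpha\lambda&-\phi\\ \phi\lambda&-g\end{pmatrix}
\]
has an eigenvalue $s$ with $\re s\ge0$. If $F_\rho(\lambda)<c$, we can have $\re s>0$.
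\end{lem}

\begin{proof}
Write $\lambda=|\lambda|e^{-\ii\varphi}$ with $0<\varphi<\pi/2$. For $\vartheta\in[0,\pi/2]$ put
\[
\zeta(\vartheta)=e^{\ii\vartheta}\cot\frac\varphi2,\qquad s(\vartheta)=c-\lambda\Big(\alpha+\frac1{\rho(1+\zeta(\vartheta))}\Big).
\]
The expression in parentheses has positive real part and nonpositive imaginary part. So $\im s(\vartheta)>0$, and $\arg s(\vartheta)\in(0,\pi)$ is continuous. At $\vartheta=\pi/2$ we have $1/(1+\zeta)=(1-e^{\ii\varphi})/2$. Therefore $\re s(\pi/2)=c-F_\rho(\lambda)\ge0$, that is, $\arg s(\pi/2)\le\pi/2$.

By the intermediate value theorem, $\arg s(\vartheta)=\vartheta$ for some $\vartheta\in(0,\pi/2]$, and $\vartheta<\pi/2$ if $F_\rho(\lambda)<c$. At this point $g=s/\zeta$ is real and positive. The definition of $s$ becomes $(s-c+\alpha\lambda)(s+g)+\phi^2\lambda=0$, which is the characteristic equation of $M_c$.
\end{proof}

To apply the lemma, let $\cL=N\cL_0$ and $\cL_0\psi=\lambda\psi$ with $\lambda\ne0$ and $\psi\ne0$. The vector $\psi$ is then nonconstant. Take
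\[
\Phi_i=\sqrt{Nb}\,\phi v,\qquad G_i=Nbg=\rho\,\Phi_i^T\Phi_i .
\]
The functions $x_i=\psi_iX$ and $\tilde\theta_i=\sqrt{Nb}\,\psi_iY$ form a complex solution of \eqref{eq-loop} provided that
\begin{equation}\label{eq-mode}
\frac d{dt}\begin{pmatrix}X\\Y\end{pmatrix}=\left[\begin{pmatrix}A&0\\0&0\end{pmatrix}+N\mathcal M\right]\begin{pmatrix}X\\Y\end{pmatrix},\qquad
\mathcal M=\begin{pmatrix}-\alpha\lambda BB^TP&-b\phi Bv\\ \phi\lambda v^TB^TP&-bg\end{pmatrix}.
\end{equation}
The span of $(Bv,0)$ and $(0,1)$ is invariant under $\mathcal M$, which acts there as $bM_0$. Suppose that the matrix in square brackets has an eigenvalue $s$ with $\re s\ge0$. Its eigenvector has $X\ne0$, since otherwise $s=-Nbg$. Taking the real or the imaginary part, we obtain a real solution with
\begin{equation}\label{eq-growth}
\limsup_{t\to\infty}e^{-t\re s}\delta(t)>0 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm-2}]
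Sufficiency is Proposition \ref{prop-iss} with $\bar\nu=0$.

Let $p=q=1$ and $A\ge0$. Then $b=B^2P$, and the Riccati equation gives $A=b\tau$. Suppose that $F_\rho(\lambda)\le\tau$ for a nonzero eigenvalue $\lambda$. If $\lambda$ is real, take $\Phi_i=0$ on $t\ge0$. The corresponding mode has exponent $b(\tau-\alpha\lambda)\ge0$ and does not decay. Otherwise we may assume $\im\lambda<0$, and $\re\lambda>0$ by Lemma \ref{lem-sector}. For $N=1$ the matrix in \eqref{eq-mode} is similar to $bM_\tau$. Lemma \ref{lem-mode} and \eqref{eq-growth} again give a solution that does not decay. In both cases the network is not $\rho$-stable.

If the graph is strongly connected and $\cL$ is normal, then $\xi=\mathbf 1/n$ and $W(\cL)$ is the convex hull of the nonzero eigenvalues. The last claim follows from the concavity of $F_\rho$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-1}]
(a) By Lemma \ref{lem-sector}, $F_\rho(\lambda)\ge\alpha(1-\rho_*/\rho)\re\lambda$ on $W(\cL)$. So \eqref{eq-gain} implies \eqref{eq-crit}.

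(b) Here $\rho_*>0$, so $\ell\ge3$. Give weight $1$ to the edges of a longest cycle and weight $\varepsilon$ to the other edges. For $\varepsilon=0$ the Laplacian has the eigenvalue $\lambda_0=1-e^{2\pi\ii/\ell}$, which satisfies
\[
\re\lambda_0>0>\im\lambda_0,\qquad F_\rho(\lambda_0)=\alpha(1-\rho_*/\rho)\re\lambda_0<0 .
\]
Fix $\varepsilon>0$ so small that the Laplacian $\cL_0$ has an eigenvalue $\lambda$ satisfying the same strict inequalities. By Lemma \ref{lem-mode} with $c=0$, we can choose $g$ so that $\mathcal M$ has an eigenvalue with positive real part. The same holds for $\mathcal M+N^{-1}\operatorname{diag}(A,0)$ when $N$ is large. Now \eqref{eq-growth} gives an exponentially diverging solution.
\end{proof}

\subsection{Graphs for which the rank condition suffices}

In Theorem \ref{thm-3} the weights are given and the spectrum may be real, so Lemma \ref{lem-mode} is not enough. We use the following vector in place of an eigenvector.

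\begin{lem}\label{lem-wave}
If some component is not detail balanced, there is a nonzero $\psi\in\mathbb C^n$ such that
\begin{equation}\label{eq-wave}
\sum_{j=1}^na_{ij}\im(\bar\psi_i\psi_j)>0\qquad\text{whenever }\psi_i\ne0 .
\end{equation}
\end{lem}

\begin{proof}
Kolmogorov's criterion \cite[Section 1.5]{K} states that a component is detail balanced if and only if, around every cyclic sequence of its vertices, the products of the weights in the two directions agree. Take a shortest sequence for which they differ. It consists of $k\ge3$ distinct vertices. Label them $1,\dots,k$, with indices modulo $k$, so that $\prod a_{i,i+1}>\prod a_{i+1,i}\ge0$.

We claim that $a_{ij}=0$ for nonconsecutive $i,j\le k$. Suppose that $a_{ij}>0$. Let $f_1,f_2>0$ be the forward products along the arcs from $i$ to $j$ and from $j$ to $i$, and let $b_1,b_2$ be the backward products along the same arcs. Minimality gives $f_1a_{ji}=b_1a_{ij}$ and $f_2a_{ij}=b_2a_{ji}$. The second identity forces $a_{ji}>0$. Multiplying the two identities then gives $f_1f_2=b_1b_2$, a contradiction.

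Choose $\beta_i>a_{i,i-1}/a_{i,i+1}$ with $\beta_1\cdots\beta_k=1$, and put $J_i=\beta_1\cdots\beta_i$, so that $J_0=J_k=1$. We construct $\psi$ with $\im(\bar\psi_i\psi_{i+1})=J_i$ for $1\le i\le k$. For $j\le k-1$ let $\psi_j$ have argument $\pi(j-1)/k$. Starting from $\psi_1=1$, choose the moduli successively to satisfy the first $k-2$ equations. The numbers $\psi_1$ and $\psi_{k-1}$ are linearly independent over $\R$, so the last two equations determine $\psi_k\neq0$. Put $\psi_j=0$ off the cycle. By the claim, the sum in \eqref{eq-wave} equals $a_{i,i+1}J_i-a_{i,i-1}J_{i-1}$, which is positive.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-3}]
\emph{Step 1: the diverging solutions.} We prescribe a growing trajectory and then find regressors that produce it. Take $\psi$ from Lemma \ref{lem-wave} and let $\mathcal S$ be its support. For $s=\eta+\ii\omega$ with $0<\eta\le1$ and $\omega$ large, put
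\[
\hat w=\psi\otimes v,\qquad \hat x=-\big(sI-I_n\otimes A+\alpha\cL\otimes BB^TP\big)^{-1}(I_n\otimes B)\hat w,\qquad \hat z=(\cL\otimes B^TP)\hat x .
\]
Then $(x,w,z)=\re\big((\hat x,\hat w,\hat z)e^{st}\big)$ satisfies the first equation in \eqref{eq-loop}. Uniformly in $\eta$ we have $\hat z_i=(\ii b/\omega)(\cL\psi)_iv+O(\omega^{-2})$, and therefore
\[
\re(\hat w_i^*\hat z_i)=\frac b\omega\sum_ja_{ij}\im(\bar\psi_i\psi_j)+O(\omega^{-2}).
\]
Fix $\omega$ so large that this is at least some $c_0>0$ for all $i\in\mathcal S$ and all $\eta\in(0,1]$.

For $i\in\mathcal S$ and $0\le g\le\eta$, define
\[
U_i(t)=\frac{\re(\hat w_i^*\hat z_i)}{2(\eta+g)}+\re\frac{\hat w_i^T\hat z_i\,e^{2\ii\omega t}}{2(\eta+g+\ii\omega)} .
\]
Direct differentiation shows that $Y_i=e^{2\eta t}U_i$ solves
\begin{equation}\label{eq-energy}
\dot Y_i=2w_i^Tz_i-2gY_i .
\end{equation}
Also $U_i\ge c_0/(4\eta)-C$, with $C$ independent of $\eta$, $g$ and $t$. For small $\eta$ we may thus set
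\[
\tilde\theta_i=\sqrt{Y_i},\qquad \Phi_i(t)=\frac{w_i(t)}{\tilde\theta_i(t)}=\frac{\re(\psi_ie^{\ii\omega t})}{\sqrt{U_i(t)}}\,v\qquad(t\in\R).
\]
These regressors are smooth, $2\pi/\omega$-periodic, and of size $O(\sqrt\eta)$. Dividing \eqref{eq-energy} by $2\tilde\theta_i$ gives $\dot{\tilde\theta}_i=\Phi_i^Tz_i-g\tilde\theta_i$. Take $G_i=g$ on $\mathcal S$, and for the moment $\Phi_i=0$, $G_i=0$, $\tilde\theta_i=0$ off $\mathcal S$. We have then found a solution of \eqref{eq-loop} that grows like $e^{\eta t}$.

For the controller without data, take $g=0$. For the controller with data, keep $\eta$ fixed. As $g\to0$, each $\Phi_i$ with $i\in\mathcal S$ converges uniformly to a nonzero function, and it always has zeros. So for small $g>0$ there are times $t_{i,1}\le0$ with $|\Phi_i(t_{i,1})|^2=g$, and $G_i$ is given by one sample.

It remains to make the other regressors nonzero. The variables $(x_i-x_1,\tilde\theta_i)_i$ obey a linear periodic system, which has a Floquet multiplier of modulus greater than one. This persists for small $\varepsilon>0$ if, off $\mathcal S$, we take $\Phi_i=\varepsilon v$ with $G_i=0$ or $G_i=\varepsilon^2$. So $\limsup t^{-1}\log E(t)>0$ for some solution. Since $|\tilde\theta_i(t)|\le|\tilde\theta_i(0)|+C\int_0^t\delta$, the same is true of $\delta$. This proves the last assertion of the theorem, and the necessity of detail balance in (a) and (b).

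\emph{Step 2: sufficiency.} If $\cC$ is detail balanced, then $(\pi_ih_i)_i$ is a positive left eigenvector of $L_\cC$. Hence the weights in \eqref{eq-ip} are proportional to $\pi_i$, and $L_\cC$ is self-adjoint. If this holds for every component, then $W(\cL)$ is real and $a(\cL)$ is the least nonzero eigenvalue. Thus $F_\rho(\lambda)=\alpha\lambda>\tau$ on $W(\cL)$ for every $\rho$, and Theorem \ref{thm-2} gives (a).

If the graph is also strongly connected, use \eqref{eq-Vdot} with $Q=L=\cL$ and $\tau<\tau'<\alpha a(\cL)$. The second line is nonpositive, and so $V=V_\cC$ satisfies
\begin{equation}\label{eq-sym}
\dot V\le-\varepsilon\langle e,(\cL\otimes P)e\rangle-2\langle\tilde\theta,G\tilde\theta\rangle+2\langle w-\alpha\cL y,\nu\rangle .
\end{equation}
For $G=0$ and $\nu=0$, it follows that $e$, $\tilde\theta$ and $\dot e$ are bounded and that $e\in L^2$. Barbalat's lemma gives $e\to0$, as in \cite{MRS}.

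\emph{Step 3: strong connectivity is necessary in (b).} Suppose that some vertex $j$ lies outside the root. Give the agents in the root a common initial state, $\Phi_i=v$ and $\tilde\theta_i(0)=1$. Give the other agents $\Phi_i=0$. In the root, $z_i=0$ and $\tilde\theta_i=1$ for all time, and the common state solves $\dot{\bar x}=A\bar x-Bv$. Hence
\[
\frac d{dt}(x_j-\bar x)=A(x_j-\bar x)-\alpha Bz_j+Bv .
\]
If $\delta\to0$, then $x_j-\bar x$ tends to zero while its derivative tends to $Bv\ne0$. This is impossible.
\end{proof}

\section{Quantized version}

We turn to the closed loop \eqref{eq-loop} with $z_i$ replaced by \eqref{eq-zq}. Its right-hand side is discontinuous, and we use Krasovskii solutions as in \cite{ChJ}. These are absolutely continuous functions whose derivative lies, at almost every time, in the closed convex hull of the limiting values of the right-hand side. The right-hand side is affine in the $q_u(x_i)$, with continuous coefficients. Hence every Krasovskii solution satisfies \eqref{eq-loop} almost everywhere with $z_i+\nu_i$ in place of $z_i$, where
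\begin{equation}\label{eq-nu}
|\nu_i(t)|\le\sigma\sqrt p\,|PB|\,\cL_{ii}.
\end{equation}

\begin{thm}\label{thm-4}
Consider the quantized controller with level $\sigma>0$.
\begin{enumerate}[(a)]
\item Under \eqref{eq-crit} and Condition 2, every Krasovskii solution satisfies $E(t)\le C(e^{-\gamma t}E(0)+\sigma)$, with $C,\gamma>0$ independent of $\sigma$.
\item Let the graph be strongly connected and detail balanced, with $\alpha a(\cL)>\tau$. If $|\Phi_i|\le1$ and $G_i\succeq\rho I_m$ with $0<\rho\le1$, then every Krasovskii solution satisfies
\[
\limsup_{t\to\infty}E(t)\le C\sigma/\rho,
\]
where $C$ depends only on $A$, $B$, $\cL$ and $\alpha$.
\item Let $n=2$, $a_{12}=a_{21}=1$, $p=q=m=1$, $A=0$ and $B=1$. There are $c,\rho_0>0$, depending only on $\alpha$, with the following property. For $0<\rho\le\rho_0$ and $G_i=\rho$, there are continuous regressors with $|\Phi_i(t)|\le1$ and a periodic Krasovskii solution with
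\[
\limsup_{t\to\infty}\delta(t)\ge c\,\sigma/\rho .
\]
For $G_i=0$, there are such regressors and a Krasovskii solution for which $\delta$ is unbounded.
\end{enumerate}
\end{thm}

\begin{proof}
Part (a) follows from Proposition \ref{prop-iss} and \eqref{eq-nu}. In part (b), we have $\|w\|\le\|\tilde\theta\|$. So \eqref{eq-sym} and \eqref{eq-nu} give
\[
\dot V\le-2c_1\rho V+C_1\sigma\sqrt V\le-c_1\rho V+\frac{C_1^2\sigma^2}{4c_1\rho},
\]
with $c_1,C_1>0$ depending only on $A$, $B$, $\cL$ and $\alpha$. Hence $\limsup\sqrt V\le C_1\sigma/(2c_1\rho)$, which proves (b).

For (c), note that $P=1$. By scaling $x$ and $\tilde\theta$ we may assume $\sigma=1$. The agents will run through small loops across the quantization thresholds, each of which increases a parameter error. The accumulated error then drives one large excursion.

\emph{Step 1: the path.} Fix an integer $\kappa\ge8(1+\alpha)^2$, so that $\kappa\ge32\alpha$. Let $N\ge\max\{100,128\alpha\}$ be an integer and put $K=\kappa N^2$. Define a closed path $X=(X_1,X_2)$ as follows. It first repeats $K$ times the eight moves
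\[
(0,0)\to(0,1)\to(\tfrac14,1)\to(\tfrac14,0)\to(0,0)\to(1,0)\to(1,\tfrac14)\to(0,\tfrac14)\to(0,0).
\]
It then goes to $(N,0)$ and back in $2N$ moves of length one. Each move is straight, lasts time $1/N$, and follows the profile $3u^2-2u^3$, $0\le u\le1$. Thus $X$ is $C^1$, $|\dot X_i|\le3N/2$, and the total duration is $T=8\kappa N+2\le10\kappa N$.

Put $\zeta=q_u(X_1)-q_u(X_2)$. Along a closed path $\int q_u(X_i)\,dX_i=0$. Therefore
\begin{equation}\label{eq-work}
-\int\zeta\,dX_1=\int q_u(X_2)\,dX_1=\frac K4,\qquad \int\zeta\,dX_2=\int q_u(X_1)\,dX_2=\frac K4 .
\end{equation}
We have $|\zeta|\le1$ on the loops and $|\zeta|\le N$ on the excursion. Hence
\begin{equation}\label{eq-loss}
\alpha\int_0^T\zeta^2\,dt\le\alpha\Big(\frac{8K}N+2N^2\Big)\le\frac K8,\qquad \int_0^T|\zeta\dot X_i|\,dt\le\frac52K+2N^2\le3K .
\end{equation}

\emph{Step 2: continuous inputs.} The function $\zeta$ jumps by $\pm1$ at the middle time $t_*$ of each move of length one, and nowhere else. At such a time one coordinate crosses a threshold with speed $3N/2>\alpha$, and the other is at distance at least $1/4$ from all thresholds. Choose a function $\beta$ with $|\beta|\le1$, supported on the intervals $[t_*,t_*+\varepsilon]$ and of integral zero on each, such that $\zeta-\beta$ is continuous. Put
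\[
x_1=X_1-\alpha\int_0^t\beta,\qquad x_2=X_2+\alpha\int_0^t\beta .
\]
Then $|x_i-X_i|\le\alpha(t-t_*)$ on these intervals, and $x_i=X_i$ elsewhere. For small $\varepsilon$ it follows that $q_u(x_i)=q_u(X_i)$, so that $z_1^\sigma=\zeta=-z_2^\sigma$, and that $\max\delta\ge N$. The functions
\[
w_1=-\dot X_1-\alpha(\zeta-\beta),\qquad w_2=-\dot X_2+\alpha(\zeta-\beta)
\]
are continuous, and $\dot x_i=-\alpha z_i^\sigma-w_i$ almost everywhere. By \eqref{eq-work} and \eqref{eq-loss}, for small $\varepsilon$ we have
\begin{equation}\label{eq-three}
\int_0^Tz_i^\sigma w_i\,dt\ge\frac K{10},\qquad \int_0^T|z_i^\sigma w_i|\,dt\le4K,\qquad w_i^2\le4(1+\alpha)^2N^2\le K .
\end{equation}

\emph{Step 3: the regressors.} Take $N=\lfloor1/(1600\kappa\rho)\rfloor$, which is admissible for small $\rho$. Then $\rho T\le1/160$. Extend all functions $T$-periodically. The periodic solution of $\dot Y_i=2z_i^\sigma w_i-2\rho Y_i$ satisfies, by \eqref{eq-three},
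\[
Y_i(t)=\frac2{1-e^{-2\rho T}}\int_0^Te^{-2\rho u}(z_i^\sigma w_i)(t-u)\,du\ge\frac1{\rho T}\Big(\frac K{10}-8\rho TK\Big)\ge8K .
\]
Set $\tilde\theta_i=\sqrt{Y_i}$ and $\Phi_i=w_i/\tilde\theta_i$ for $t\ge0$. These regressors are continuous, $|\Phi_i|\le1$, and $\dot{\tilde\theta}_i=\Phi_iz_i^\sigma-\rho\tilde\theta_i$ almost everywhere. So $(x,\tilde\theta)$ is a periodic Krasovskii solution, and $\limsup\delta\ge N\ge1/(3200\kappa\rho)$.

For $G_i=0$, concatenate the paths of Steps 1 and 2 for $N=N_0,N_0+1,\dots$, with $N_0$ admissible. The $w_i$ vanish at the junctions and so remain continuous. Let $\dot Y_i=2z_i^\sigma w_i$ and $Y_i(0)=9\kappa N_0^2$. Suppose that $Y_i\ge9K$ when stage $N$ begins. By \eqref{eq-three}, $Y_i\ge K\ge w_i^2$ during this stage. At its end $Y_i\ge9K+K/5\ge9\kappa(N+1)^2$, because $N\ge100$. By induction, the same formulas define continuous regressors with $|\Phi_i|\le1$ and a solution for which $\delta$ reaches $N$ in stage $N$.
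\end{proof}

Part (a) confirms the $O(\sigma)$ statement of \cite[Theorem 4.1]{ChJ} and extends it to directed graphs. Part (c) shows that the explicit bound \cite[(4.23)]{ChJ}, which gives $\limsup\delta=O(\sigma/\sqrt\rho)$, fails for small $\rho$. The difference comes from the term $2\langle w,\nu\rangle$ in \eqref{eq-sym}, which is absent from \cite[(4.15)]{ChJ}.

\section{Examples}

The examples below are computed directly from the theorems. In all of them the agents are scalar integrators, so that $A=0$, $B=P=1$ and $\tau=0$.

First take the directed ring of $n\ge3$ agents with unit weights. Its Laplacian is normal, with eigenvalues $1-e^{2\pi\ii l/n}$. By Theorem \ref{thm-2}, it is $\rho$-stable if and only if $\rho>\rho_*$. For $\alpha=1$, the table gives the least number of samples that guarantees convergence for all nonzero constant scalar regressors.
\[
\begin{array}{c|ccc}
n&10&100&1000\\\hline
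\rho_*\text{ (rounded)}&1.12&15.42&158.66\\
\text{samples}&2&16&159
\end{array}
\]
On the undirected ring, one sample is enough for every $n$.

The boundary case can be checked by hand. For $n=6$ and $\alpha=1/2$ we have $\rho_*=1$. Take $\Phi_i\equiv1/\sqrt2$ and one sample. The mode $\lambda=e^{-\ii\pi/3}$ has the characteristic polynomial
\[
(s+\lambda/2)(s+1/2)+\lambda/2,
\]
which vanishes at $s=\ii\sqrt3/2$. The agents can therefore oscillate forever, although Condition 1 holds. With two samples they converge exponentially.

Finally, take the directed triangle with $a_{12}=a_{23}=1$ and $a_{31}=5$. Its Laplacian has the distinct real eigenvalues $0$ and $(7\pm\sqrt5)/2$, and so it is similar to a symmetric matrix. The triangle is not detail balanced, however. For every $\alpha$, Theorem \ref{thm-3} gives periodic regressors and data of full rank for which the agents diverge. By Theorem \ref{thm-1}, this cannot happen once $2\alpha\rho>2/\sqrt3-1$.

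\section{Conclusion}

For the controller \eqref{eq-ctrl} on a rooted directed graph, the amount of recorded data can decide stability. The richness needed to handle all sufficiently well connected weightings is determined by the coupling gain and the longest directed cycle. Under the usual gain bound, arbitrarily small richness suffices exactly when all components are detail balanced. On undirected graphs, with the normalization of Theorem \ref{thm-4}, the data also determine the worst-case quantization error, which has order $\sigma/\rho$. For fixed weights, we have proved that the criterion \eqref{eq-crit} is exact only for scalar agents with $A\ge0$ on strongly connected graphs with a normal Laplacian. The exact threshold for a general weighted graph remains open.

\end{document}
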